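\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Sym}{\operatorname{Sym}}

\begin{document}
\title{The number of neurons needed for exact invariance of tanh networks under a finite group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} The symmetry-enhanced network (sDNN) of Zhang, Li and Guo becomes exactly invariant under a finite group $G$ by multiplying the number of neurons by $|G|$ and, if $G$ does not act by matrices, by reading all $|G|$ images of the input. We study how far these factors can be lowered by tanh networks of arbitrary depth, with skip connections allowed and no weight sharing assumed. Let $N$ be the least number of neurons that approximate an invariant target uniformly, within a given tolerance, on an invariant compact subset of $\R^p$. For every $C^1$ action, $(p+1)N+O(p^2|G|^2)$ neurons on the extended input reach the same tolerance with exact invariance. For orthogonal groups in dimensions two and three the optimal number has order $N+|G|$, unless the target is within the tolerance of a ridge function. Our main lower bound is asymptotically exact: the smallest tanh network in $d$ variables that is invariant under the even permutations, but not under all permutations, has $(1+o(1))2^{d-1}$ neurons, and so has the smallest nonzero antisymmetric one. For the rotation group of the $d$-cube the optimal number has order $N+2^d$, unless the target is within the tolerance of a function with all symmetries of the cube. The full group of the cube needs only $N+O(d^3)$. Finally, every finite group has a rational action for which omitting a single image of the input leaves only constant invariant networks.

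\section{Introduction}
Solutions of partial differential equations (PDEs) often have discrete symmetries, but a physics-informed neural network (PINN) \cite{rpk} usually learns them only approximately. Zhang, Li and Guo \cite{zlg} proposed the sDNN, which builds a finite group $G$ into a tanh network exactly, and studied its universal approximation property. The sDNN has few trainable parameters. However, it evaluates $|G|$ copies of every neuron, and for a nonlinear action it also needs $|G|$ copies of the input. Their Poisson example uses the rotations of a square, and for a $d$-dimensional cube the corresponding factor is $2^{d-1}d!$. We ask how much of this cost is forced by exact invariance. Three lines of work bear on the question.

\emph{Invariant architectures.} Averaging a network over $G$ gives universal approximation at a cost multiplied by $|G|$ \cite{yar,rav,zlg}. Polynomial invariants \cite{yar} and weighted frames \cite{dls} avoid this factor by moving the symmetry into a computation outside the network. For Boolean inputs, Bhattacharyya \cite{bha} obtained an additive overhead in the number of parameters for symmetric functions of sets and for Weisfeiler--Leman invariant functions of graphs.

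\emph{Identifiability.} A reduced tanh network is determined by its output up to permutations and signs of the neurons \cite{sus,fef,vb}. For linear actions, identifiability implies that an invariant network can be written with equivariant layers. This was shown for shallow ReLU networks in \cite{ao} and in general by Shahverdi et al.\ \cite{smbk}.

\emph{Lower bounds under symmetry.} Maron et al.\ \cite{mfsl} proved that universal networks built from tensor layers equivariant under the alternating group $A_d$ need tensors of order at least $(d-2)/2$. Lower bounds are also known for circuits that are assumed to be symmetric \cite{ad,dw,pago} and for equivariant determinantal representations \cite{lr}. Tahmasebi and Weber \cite{tw} showed that exact symmetrization of a sufficiently rich class, by an average with weights independent of the input, needs all $|G|$ terms.

Each of these lower bounds prescribes the way in which the symmetry is imposed. We prescribe only that the output is invariant, and we obtain matching upper and lower bounds for individual targets. If $N$ neurons are needed for uniform approximation without symmetry, the sDNN count $|G|N$ is replaced as follows.
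\begin{center}
\begin{tabular}{lll}
Group & Lower bound & Upper bound\\ \hline
any $C^1$ action in $\R^p$ & -- & $(p+1)N+O(p^2|G|^2)$\\
$G\subset O(2)$ or $O(3)$ & $\max\{N,|G|/48\}$ & $O(N+|G|)$\\
all symmetries of the $d$-cube & $N$ & $N+O(d^3)$\\
even permutations $A_d$ & $\max\{N,(1-o(1))2^{d-1}\}$ & $2N+(1+o(1))2^{d-1}$\\
rotations of the $d$-cube & $\max\{N,(1-o(1))2^{d-1}\}$ & $2N+(3+o(1))2^{d-1}$
\end{tabular}
\end{center}
The lower bound in the second row excludes targets within the tolerance of a ridge function. Those in the last two rows exclude targets within the tolerance of a function that is also invariant under the reflections. To our knowledge these are the first matching bounds on the size of exactly invariant tanh networks of unrestricted architecture. We also extend identifiability to algebraic inputs, and deduce that the input extension used in \cite{zlg} for the Korteweg--de Vries equation cannot be omitted.

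Section 2 fixes the model and gives an example. Section 3 describes the structure of invariant networks and proves the general upper bound. Section 4 treats the particular groups and the approximation of derivatives, and Section 5 lists what remains open.

\section{Problem formulation}
\subsection{Networks and their size}
Let a group $G$ of order $n$ act by $C^1$ maps on a connected open set $\Omega\subset\R^p$. For matrix groups we take $\Omega=\R^p$. Let $F$ be a linear space of functions on $\Omega$ containing the constants. A \emph{network over $F$ with $N$ neurons} consists of pre-activations $a_1,\dots,a_N$ and an output $u=a_{N+1}$, where
\begin{equation}\label{net}
a_i=\varphi_i+\sum_{j<i}c_{ij}\tanh a_j,\qquad \varphi_i\in F,\quad c_{ij}\in\R .
\end{equation}
Depth and weights are unrestricted, and layered networks are a special case. The network is \emph{invariant} if $u\circ g=u$ on $\Omega$ for all $g\in G$.

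For $S\subset G$, let $F_S$ be spanned by $1$ and the coordinates of $gx$, $g\in S$. A PINN is a network over the space $F_{\{e\}}$ of affine functions, and an sDNN is a network over $F_G$. The two spaces coincide for matrix groups.

Let $V\subset\Omega$ be an invariant compact set, $f$ an invariant continuous function on $V$, and $\epsilon>0$. We say that $u$ is \emph{within $\epsilon$} of $f$ if $\sup_V|u-f|<\epsilon$. Let $N(f,\epsilon)$ be the least number of neurons of a network over $F_{\{e\}}$ within $\epsilon$ of $f$. Let $N_G(f,\epsilon)$ be the same number for invariant networks over $F_G$. The averaging argument of \cite[Theorem 3.6]{zlg} gives
\begin{equation}\label{avg}
N_G(f,\epsilon)\le n\,N(f,\epsilon),
\end{equation}
and for matrix groups clearly $N_G(f,\epsilon)\ge N(f,\epsilon)$. Below, $C$ denotes absolute constants, and $o(1)$ denotes quantities that depend only on $d$ and tend to zero.

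\subsection{Approximate invariance is cheap}
Fix $\beta\in\R$ at which no derivative of $\tanh$ vanishes. Following \cite{ltr}, put
\begin{equation}\label{prod}
\Pi_\delta(a_1,\dots,a_k)=\frac{1}{(2\delta)^k\tanh^{(k)}(\beta)}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\tanh(\beta+\delta\, s\cdot a).
\end{equation}
This network has $2^k$ neurons, is symmetric, and is odd in each argument. By Taylor's formula it tends to $a_1\cdots a_k$ as $\delta\to0$, locally uniformly with all derivatives.

Write $h_K(a)=(1+\tanh Ka)/2$. Since $a\,h_K(a)\to a_+=\max(a,0)$ uniformly as $K\to\infty$, five neurons approximate $a_+$ on any compact set. We call a product of two numbers, or a positive part, a \emph{gate}. In any fixed formula built from affine maps, neurons and gates, each gate can therefore be replaced by at most five neurons, with arbitrarily small total error on a compact set. We always use the same replacement for gates that the group exchanges.

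As an example, consider $D_d(x)=\prod_{i<j}(x_j-x_i)$ on $[0,1]^d$, which is invariant under $A_d$. By (\ref{prod}), $N(D_d,\epsilon)\le2d^2$ for every $\epsilon$, and these networks violate the symmetry by less than $2\epsilon$ on $[0,1]^d$. Theorem \ref{cube} will show that removing this last defect requires
\[
N_{A_d}(D_d,\epsilon)=(1+o(1))\,2^{d-1}\qquad\text{for all }0<\epsilon\le\max|D_d| .
\]

\section{Invariant tanh networks under a finite group}
\subsection{Structure of the invariant networks}
Call a function on $\Omega$ \emph{algebraic} if it is real analytic and algebraic over $\R(x_1,\dots,x_p)$. The action is algebraic if the coordinates of every $gx$ are algebraic. This covers all matrix groups and all examples of \cite{zlg}. Let $E$ be the space of outputs of networks over the algebraic functions. We use the following case of Ax's theorem.

\begin{theorem}[Ax {\cite[Theorem 3]{ax}}]\label{ax}
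If real analytic functions $y_1,\dots,y_r$ on $\Omega$ are linearly independent over $\mathbb{Q}$ modulo constants, then the transcendence degree of $\R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ over $\R$ is at least $r$ plus the generic rank of the Jacobian matrix of $(y_1,\dots,y_r)$.
\end{theorem}

For affine inputs the next lemma is a form of the identifiability theorem of \cite{vb}. Its last step is the independence of shallow neurons, due to Sussmann \cite{sus}.

\begin{lemma}\label{ind}
Let $a_1,\dots,a_r\in E$ be nonconstant, with $a_i\ne\pm a_j$ for $i\ne j$. If $\sum_ic_i\tanh a_i$ is algebraic, where $c_i\in\R$, then all $c_i$ vanish.
\end{lemma}

\emph{Proof.} Enlarge the list, with zero coefficients, until each $a_i$ is an algebraic function plus a linear combination of the $\tanh a_j$. Modulo constants, the $a_i$ generate a free abelian group. Choose a basis $b=(b_1,\dots,b_s)$ consisting of integer combinations of the $a_i$. Then $a_i=m_i\cdot b+\beta_i$ with $m_i\in\mathbb{Z}^s\setminus\{0\}$ and $\beta_i\in\R$, and the pairs $(m_i,\beta_i)$ are distinct up to sign.

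Choose real $\lambda_j$ such that $b_1,\dots,b_s,\lambda_1x_1,\dots,\lambda_px_p$ are independent over $\mathbb{Q}$ modulo constants. Only countably many values are excluded for each successive $\lambda_j$. By Theorem \ref{ax}, these functions and their exponentials generate a field of transcendence degree at least $s+2p$. Every $\tanh a_i$ is a rational function of the $e^{b_j}$, so this field is algebraic over the field generated by the $s+2p$ functions $x_j,e^{\lambda_jx_j},e^{b_j}$. Hence the $e^{b_j}$ are algebraically independent over $\R(x)$.

It follows that a real rational function of the $e^{b_j}$ which is algebraic over $\R(x)$ is a constant rational function. Thus $\sum_ic_i\tanh(m_i\cdot\xi+\beta_i)$ is constant for $\xi\in\R^s$. Restrict to a generic line through the origin and change signs where necessary. We obtain a constant sum $\sum_i\pm c_i\tanh(w_it+\beta_i')$ with $w_i>0$ and distinct pairs $(w_i,\beta_i')$. If some $c_i\ne0$, choose such an $i$ with $w_i$ largest. Its term has a pole at $t=(\pi\sqrt{-1}/2-\beta_i')/w_i$, and no other term with a nonzero coefficient has a pole there. This is a contradiction. \hfill$\square$

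For any activation $\sigma$, a \emph{closed system over $F$} is a finite set of functions $\A=\A_1\cup\dots\cup\A_L$ with two properties. Each layer $\A_l$ is stable under $a\mapsto a\circ g$ for all $g\in G$. Each $a\in\A_l$ has the form
\begin{equation}\label{closed}
a=\varphi+\sum_{b\in\A_1\cup\dots\cup\A_{l-1}}c_b\,\sigma(b),\qquad\varphi\in F .
\end{equation}
An \emph{output} is a function of the form (\ref{closed}) with $l=L+1$. The pre-activations of an sDNN form a closed system, as do those of any network whose layers are permuted by $G$.

\begin{theorem}\label{str}
Let the action be algebraic, and let $u$ be an invariant network over $F_S$ with $N$ neurons. Then $u$ is an output of a closed system $\A$ with $\sigma=\tanh$ over
\[
F_S^0=\bigcap_{g\in G}\{\varphi\circ g:\varphi\in F_S\}.
\]
Moreover $\A=-\A$, and every element of $\A$ is, up to sign, a pre-activation of the given network. In particular $|\A|\le2N$.
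\end{theorem}

\emph{Proof.} By Lemma \ref{ind}, every $a\in E$ has a unique expansion
\[
a=a^0+\sum_bc_a(b)\tanh b,
\]
where $a^0$ is algebraic, $b$ runs over the nonconstant elements of $E$, and $c_a$ is finitely supported with $c_a(-b)=-c_a(b)$. Call $b$ a child of $a$ if $c_a(b)\ne0$, and let $\A$ be the set of descendants of $u$.

The expansion of $a_i$ is obtained from (\ref{net}) by collecting terms. Hence $a_i^0\in F_S$, and each child of $\pm a_i$ is $\pm a_j$ for some $j<i$. Thus $\A$ consists of signed pre-activations, and chains of children have bounded length. Put $a$ in $\A_l$ if the longest chain starting at $a$ has $l$ members.

Composition with $g$ preserves the algebraic functions and the space $E$. By uniqueness, $(a\circ g)^0=a^0\circ g$, and the children of $a\circ g$ are the children of $a$ composed with $g$. Since $u\circ g=u$, every layer is stable. Finally, for $a\in\A\cup\{u\}$ we have $a^0\circ g^{-1}=(a\circ g^{-1})^0\in F_S$ for all $g$, so $a^0\in F_S^0$. \hfill$\square$

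For matrix groups, Theorem \ref{str} is the principle of \cite{smbk} in the form that we need.

\subsection{Approximation theory with an additive cost}
A maximum can be computed by successive comparisons, but this loses its symmetry once the gates are replaced by neurons. We need a version that keeps it. The use of a median to discard transition zones is borrowed from \cite{lsyz}.

\begin{lemma}\label{max}
On compact subsets of $\R^n$, the function $\max_ia_i$ is a uniform limit of permutation invariant networks with at most $Cn^2$ neurons. The same holds for the decreasing rearrangement of $a$, with at most $Cn^3$ neurons for all components together.
\end{lemma}

\emph{Proof.} Put $r_i=\sum_j(a_j-a_i)_+$. Then $r_i\ge\max_ja_j-a_i$, and $r_i=0$ at a maximizer. Choose $2n+1$ disjoint closed intervals $J_k\subset(0,\delta)$. Let $\chi_k$ be the continuous function that is $1$ to the left of $J_k$, $0$ to its right, and affine on it. Let $\psi$ be the piecewise linear interpolant of $1/t$ at $t=1,\dots,n$, and set
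\[
\mu_k=\psi\Big(\sum_i\chi_k(r_i)\Big)\cdot\sum_i\chi_k(r_i)\,a_i .
\]
At least $n+1$ of the intervals contain no $r_i$. For each of them, $\mu_k$ is the average of a nonempty family of numbers within $\delta$ of the maximum. Hence the median of the $\mu_k$ is within $\delta$ of the maximum. The $\mu_k$ and their median, found by pairwise comparisons, use $O(n^2)$ gates. Each $\mu_k$ stays symmetric when the gates are replaced, and so does everything computed from the $\mu_k$.

The sum of the $k$ largest $a_j$ equals $\min_i(ka_i+r_i)$. Indeed, $kt+\sum_j(a_j-t)_+$ is at least this sum, with equality when $t$ is the $k$th largest entry. Apply the first part for $k=1,\dots,n$ and take differences. \hfill$\square$

The next proof realizes a variant of the weighted frames of \cite{dls} inside the network, by means of the max filters of \cite{cimp}.

\begin{theorem}\label{add}
Suppose that, for every linear form $\ell$, the function $\max_{g\in G}\ell(gx)$ is a uniform limit on $V$ of invariant networks over $F_G$ with at most $\mu$ neurons, where $\mu\ge1$. Then
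\[
N_G(f,\epsilon)\le(p+1)N(f,\epsilon)+Cp^2\mu .
\]
For every $C^1$ action one can take $\mu=Cn^2$.
\end{theorem}

\emph{Proof.} The last assertion is Lemma \ref{max} applied to the numbers $\ell(gx)$. The rest of the proof has two parts.

$\bullet$ We first find linear forms $\ell_0,\dots,\ell_p$ such that, for each $x$, some $\ell_j$ is injective on the orbit $Gx$. Fix pairs $g_j,g_j'\in G$. The tuples $(x,\ell_0,\dots,\ell_p)$ with $g_jx\ne g_j'x$ and $\ell_j(g_jx-g_j'x)=0$ for all $j$ form a $C^1$ manifold of dimension $p+(p+1)(p-1)<p(p+1)$. Its projection to the space of $(\ell_0,\dots,\ell_p)$ has measure zero. There are finitely many choices of the pairs, so almost every tuple of forms works.

$\bullet$ Let $m_j(x)=\max_{z\in Gx}\ell_j(z)$. For $K>0$, define vectors $y_j^\pm(x)$ by
\[
y^+_{ji}=\max_{z\in Gx}\big[z_i-K(m_j-\ell_j(z))\big],\qquad
y^-_{ji}=\min_{z\in Gx}\big[z_i+K(m_j-\ell_j(z))\big],
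\]
and put $e_j=\sum_i(y^+_{ji}-y^-_{ji})$. A maximizer $z$ of $\ell_j$ on $Gx$ satisfies $y^-_{ji}\le z_i\le y^+_{ji}$, so $\operatorname{dist}(y_j^+,Gx)\le e_j$. The function $e_j$ is continuous in $x$ and nonincreasing in $K$. It vanishes for large $K$ if $\ell_j$ is injective on $Gx$. Given $\delta>0$, Dini's theorem therefore yields $K$ with $\min_je_j\le\delta$ on $V$.

Let $c_j=(2-e_j/\delta)_+-(1-e_j/\delta)_+$ and $\lambda_j=c_j\prod_{i<j}(1-c_i)$. On $V$ the $\lambda_j$ are nonnegative and sum to one, and $\lambda_j>0$ implies $e_j<2\delta$. Let $u$ be a network with $N(f,\epsilon)$ neurons within $\epsilon$ of $f$, and put
\[
U=\sum_{j=0}^p\lambda_j\,u(y_j^+).
\]
Since $f$ is constant on orbits and $u$ is uniformly continuous near $V$, the function $U$ is within $\epsilon$ of $f$ for small $\delta$. It is computed from $(p+1)(2p+1)$ functions of the form $\max_g\ell(gx)$ by $p+1$ copies of $u$ and $O(p)$ gates. Replace these maxima by sufficiently accurate invariant networks, and the gates by neurons. The result is invariant and is still within $\epsilon$ of $f$. \hfill$\square$

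\section{Sharp results for particular groups}
\subsection{Finite groups of the plane and of space}
Recall that a ridge function is a function of a single linear form.

\begin{theorem}\label{low}
Let $G\subset O(p)$ be finite, with $p=2$ or $3$. If no ridge function is within $\epsilon$ of $f$, then
\[
\max\{N(f,\epsilon),\,n/48\}\le N_G(f,\epsilon)\le C\big(N(f,\epsilon)+n\big).
\]
If $G$ is a cyclic group of rotations, $n/48$ can be replaced by $n/2$, and by $n$ when $n$ is odd.
\end{theorem}

\emph{Proof.} By the classification of finite rotation groups, $G$ contains a cyclic group $H$ of rotations of index at most $24$. Let $q=|H|$. If $q=1$, use (\ref{avg}) and the fact that a network without neurons is a ridge function. Now let $q\ge2$, and let $\rho\in H$ be the rotation through $2\pi/q$. Call a function axial if it depends only on the coordinate along the axis. For $p=2$ this means that it is constant.

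Apply Theorem \ref{str} to an invariant network $u$ with $N$ neurons within $\epsilon$ of $f$. The affine part $u^0$ is invariant, hence axial. If all affine parts $a^0$ with $a\in\A$ were axial, then $u$ would be axial by induction over the layers, contrary to the hypothesis. So some $a^0$ is not axial. The $q$ functions $a\circ\rho^k$ then have distinct affine parts, and for odd $q$ so have the $2q$ functions $\pm a\circ\rho^k$. Since $|\A|\le2N$, the lower bounds follow.

For the upper bound, write a linear form as an axial form plus a form $\ell'$ vanishing on the axis. The numbers $a_k=\ell'(\rho^kx)$ are equally spaced samples of a sinusoid and have mean zero. The cyclic sequence $(a_k)_+$ therefore rises once from $0$ to its maximum and falls back, so
\[
\max_ka_k=\sum_{k\bmod q}\big((a_{k+1})_+-(a_k)_+\big)_+ .
\]
This formula has $2q$ gates and stays $H$-invariant when they are replaced. Theorem \ref{add} with $\mu=10q$ gives an $H$-invariant network $U$ within $\epsilon$ of $f$ with at most $4N(f,\epsilon)+Cq$ neurons. Average $U(gx)$ over the at most $24$ cosets $Hg$. \hfill$\square$

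\subsection{The alternating group}
Let the symmetric group $S_d$ permute the coordinates of $\R^d$. As in the theory of symmetric circuits \cite{ad,dw}, we study the stabilizers of neurons. Alternating factors of stabilizers of exponential index also appear in \cite{pago}. For the sharp constant we need a precise description at index about $2^d$.

For a subgroup $H\subset S_d$, join two points if some $3$-cycle of $H$ moves both. The connected components with more than one point are the \emph{cells} of $H$. Each cell has at least three points, and $H$ permutes the cells. A family of $3$-cycles with connected supports generates the alternating group on their union, so $H\supset\Alt(\Gamma)$ for every cell $\Gamma$.

\begin{lemma}\label{cells}
Fix $\kappa>0$, let $d$ be sufficiently large, and put $M=\lfloor d/2+\kappa\sqrt d\rfloor$. If $[S_d:H]\le2^{d+1}$ and every cell of $H$ has at most $M$ points, then $H$ has exactly two cells, and they cover $\{1,\dots,d\}$.
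\end{lemma}

\emph{Proof.} The index of $H$ is at least the number of images under $S_d$ of any family of sets that $H$ preserves. We proceed in three steps.

$\bullet$ Let $R$ be the set of points in no cell, $r=|R|$, and $H'=H\cap\Sym(R)$. Then $H'$ contains no $3$-cycle. We recall Bochert's argument \cite{dm}. A base is a subset of $R$ whose pointwise stabilizer in $H'$ is trivial. Let $Q$ be a base of least size, and suppose $|Q|>r/2$. Then $R\setminus Q$ is not a base, so some $g\ne e$ in $H'$ is supported in $Q$. Take a point $i$ moved by $g$. Some $h\ne e$ in $H'$ fixes $Q\setminus\{i\}$ pointwise, and it must move $i$. The supports of $g$ and $h$ meet exactly in $i$, so their commutator is a $3$-cycle, which is impossible. Hence $|Q|\le r/2$, and
\[
\lceil r/2\rceil!\le[\Sym(R):H']\le2^{d+1}.
\]
Thus $r=o(d)$.

$\bullet$ Put $\eta=3^{-15}/10$, and call a cell small if it has at most $\eta d$ points. Suppose that the small cells, of sizes $b_1,b_2,\dots$, cover at least $d/5$ points. Repartition their union by choosing, at step $i$, a set of size $b_i$ containing the least unused point. If $T_i$ points are unused, there are $\binom{T_i-1}{b_i-1}\ge(T_i/b_i)^{2b_i/3}$ choices. Different sequences of choices give different partitions. The steps with $T_i\ge d/10$ use at least $d/10$ points. So the family of small cells has at least $(10\eta)^{-d/15}=3^d$ images, a contradiction. Consequently the union $Z$ of $R$ and the small cells has fewer than $d/4$ points.

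$\bullet$ There are at most $1/\eta$ other cells. Together with $Z$, if it is nonempty, they partition $\{1,\dots,d\}$ into parts of sizes $n_i\le M$. Suppose there are at least three parts. Then $(n_i)$ is majorized by $(M,d-M-1,1)$, so $\prod n_i!\le M!\,(d-M-1)!$ by log-convexity of the factorial. Stirling's formula gives
\[
[S_d:H]\ge\frac{d!}{\lfloor1/\eta\rfloor!\,\prod n_i!}\ge\frac{d-M}{\lfloor1/\eta\rfloor!}\binom dM\ge c_\kappa\sqrt d\,2^d
\]
with $c_\kappa>0$, which is again a contradiction. Hence there are two parts. Both have at least $d-M>d/4$ points, so $Z$ is empty. \hfill$\square$

\begin{theorem}\label{alt}
Let $\A$ be a closed system for $A_d$ over the affine functions, with an arbitrary activation. Suppose that it has an output $u$ which is invariant under $A_d$ but not under $S_d$. Then at least $(1-o(1))2^d$ elements of $\A$ are not $A_d$-invariant.
\end{theorem}

\emph{Proof.} We may assume that at most $2^d$ elements are not invariant. For $a\in\A\cup\{u\}$, the stabilizer $H(a)$ of $a$ in $A_d$ then has index at most $2^{d+1}$ in $S_d$. Since $a$ is fixed by the alternating group of each cell of $H(a)$, either all transpositions inside that cell fix $a$ or none does. In the second case call the cell \emph{twisted}. Let $t(a)$ be the largest size of a twisted cell, or $0$ if there is none. The function $t$ is constant on $A_d$-orbits, and $t(u)=d$. We show that $t$ takes every value in a window below $d/2$.

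$\bullet$ Let $\Delta$ be a twisted cell of $a$. We claim that some $b$ in an earlier layer is fixed by no transposition inside $\Delta$. Average (\ref{closed}) over $\Alt(\Delta)$. This leaves $a$ unchanged and makes $c_b$ constant on $\Alt(\Delta)$-orbits. The affine term becomes $\Sym(\Delta)$-invariant, because $\Alt(\Delta)$ is transitive on $\Delta$. If $b$ is fixed by a transposition inside $\Delta$, then its $\Alt(\Delta)$-orbit is also its $\Sym(\Delta)$-orbit. If this held for every $b$, then $a$ would be $\Sym(\Delta)$-invariant. The claim follows. Note that every untwisted cell of the resulting $b$ meets $\Delta$ in at most one point.

$\bullet$ Fix $\kappa$, and take $d$ and $M$ as in Lemma \ref{cells}. Starting from $u$, apply the claim repeatedly to a largest twisted cell. The layers decrease, so the sequence ends at an element with $t=0$.

Let $d-M\le k<d/2$. Let $b$ be the first member of the sequence with $t(b)\le k$, and let $\Delta$ be the chosen cell of its predecessor, so that $|\Delta|\ge k+1$. The twisted cells of $b$ have at most $k$ points, and the untwisted ones have at most $d-|\Delta|+1\le M$ points. By Lemma \ref{cells}, $b$ has exactly two cells $\Gamma,\Gamma'$, and they cover all points. Say $|\Gamma'|\ge d/2$. Then $\Gamma'$ is untwisted, so $\Gamma$ contains at least $|\Delta|-1\ge k\ge2$ points of $\Delta$. Hence $\Gamma$ is twisted, and $|\Gamma|=t(b)=k$.

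$\bullet$ The group $H(b)$ preserves each of $\Gamma$ and $\Gamma'$, since their sizes differ. The product of a transposition in $\Gamma$ and one in $\Gamma'$ does not fix $b$. So $H(b)=\Alt(\Gamma)\times\Alt(\Gamma')$, and the orbit of $b$ has $2\binom dk$ elements. Different values of $k$ give different orbits. By Hoeffding's inequality, the number of elements that are not invariant is at least
\[
2\sum_{d-M\le k<d/2}\binom dk\ge2^d\big(1-2e^{-2\kappa^2}-O(d^{-1/2})\big).
\]
Since $\kappa$ is arbitrary, the theorem follows. \hfill$\square$

The orbits found in this proof span exterior powers of $\R^d$ after their even parts are discarded. Exterior powers are likewise forced one after another in \cite{lr}. The following construction uses essentially nothing else.

\begin{theorem}\label{sharp}
The least number of neurons of a tanh network on $\R^d$, over the affine functions, that is invariant under $A_d$ but not under $S_d$ is $(1+o(1))2^{d-1}$. The same holds for the least number of neurons of a nonzero antisymmetric network.
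\end{theorem}

\emph{Proof.} A nonzero antisymmetric function is invariant under $A_d$ but not under $S_d$. So both lower bounds follow from Theorems \ref{str} and \ref{alt}, and it suffices to construct an antisymmetric network.

Let $d\ge4$, and let $x^{(i)}$ denote a tuple with its $i$th entry omitted. Define
\[
\phi_1(x_1)=x_1,\qquad \phi_k(x_1,\dots,x_k)=\tanh\Big(\sum_{i=1}^k(-1)^i\phi_{k-1}(x^{(i)})\Big).
\]
By induction, and because $\tanh$ is odd, $\phi_k$ and its pre-activation are antisymmetric. They are also nonzero. This is clear for $k=2$. A nonzero antisymmetric function of at least two variables depends on each of them. So for $k\ge3$ the pre-activations of the $\phi_{k-1}(x^{(i)})$ are nonconstant and distinct up to sign, and Lemma \ref{ind} applies.

For $I\subset\{1,\dots,d\}$, let $\phi_I$ be $\phi_{|I|}$ evaluated at the variables indexed by $I$ in increasing order. Let $\operatorname{sgn}(I)$ be the sign of the shuffle $(I,I^c)$, and put
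\[
\Psi=\sum_{|I|=\lfloor d/2\rfloor}\operatorname{sgn}(I)\sum_{s,s'=\pm1}ss'\tanh\big(1+s\phi_I+2s'\phi_{I^c}\big).
\]
The inner sum is odd in $\phi_I$ and in $\phi_{I^c}$, so $\Psi$ is antisymmetric, as for an exterior product. By Lemma \ref{ind}, the constant $1$ and the $\phi_I$ with $|I|\ge2$ are linearly independent. Hence the displayed pre-activations are nonconstant and distinct up to sign, and the same lemma gives $\Psi\ne0$. Each $\phi_I$ costs one neuron, so the total is
\[
\sum_{k=2}^{\lceil d/2\rceil}\binom dk+4\binom d{\lfloor d/2\rfloor}=2^{d-1}+O(2^d/\sqrt d).
\]
\hfill$\square$

\subsection{Rotations and reflections of the cube}
Let $B_d$ be the group of signed permutation matrices, and $B_d^+$ its subgroup of determinant one. For $d=2$ these are the dihedral group and the rotation group of the Poisson example in \cite{zlg}.

\begin{theorem}\label{cube}
Let $(W,G,\gamma)$ be $(S_d,A_d,1)$ or $(B_d,B_d^+,3)$.

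1). If $V$ and $f$ are $W$-invariant, then $N_W(f,\epsilon)\le N(f,\epsilon)+Cd^3$.

2). If $V$ and $f$ are $G$-invariant and no $W$-invariant function is within $\epsilon$ of $f$, then
\[
\max\{N(f,\epsilon),\,(1-o(1))2^{d-1}\}\le N_G(f,\epsilon)\le2N(f,\epsilon)+(\gamma+o(1))2^{d-1}.
\]
\end{theorem}

\emph{Proof.} Put $a_i=x_i$ if $W=S_d$, and $a_i=(x_i)_++(-x_i)_+$ if $W=B_d$. The second formula stays even when its gates are replaced. The decreasing rearrangement $y(x)$ of $a$ lies in $Wx$. By Lemma \ref{max}, it is a uniform limit on $V$ of $W$-invariant networks with $Cd^3$ neurons. Let $u$ be a network with $N(f,\epsilon)$ neurons within $\epsilon$ of $f$. Approximating $u\circ y$ proves 1).

For 2), note that $G$ contains $A_d$, and that $G$ and $S_d$ generate $W$. A $G$-invariant network within $\epsilon$ of $f$ is therefore not $S_d$-invariant, and Theorem \ref{sharp} gives the lower bound.

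For the upper bound, let $\tau$ be a transposition. Let $V_\delta$ consist of the points of $V$ at distance at least $\delta$ from every reflecting hyperplane of $W$. For $x\in V_\delta$ there is a unique $w\in W$ with $wx=y(x)$, and we set $\omega(x)=\det w$. Then $y\in Gx$ if $\omega=1$, and $\tau y\in Gx$ if $\omega=-1$. For $x\in V\setminus V_\delta$, some reflection moves $x$ by less than $2\delta$, so both $y$ and $\tau y$ are within $2\delta$ of $Gx$. Hence, for small $\delta$, the function
\begin{equation}\label{two}
\tfrac12(1+\tilde\omega)\,u(y)+\tfrac12(1-\tilde\omega)\,u(\tau y)
\end{equation}
is within $\epsilon$ of $f$, provided that $|\tilde\omega|\le1$ on $V$ and $\tilde\omega$ is close enough to $\omega$ on $V_\delta$.

To construct $\tilde\omega$, rescale the network $\Psi$ of Theorem \ref{sharp} so that $\Psi(\alpha)=1$ at some point $\alpha$. With $O(d^2)$ neurons compute
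\[
\rho_i=1+\sum_{j\ne i}h_K(a_j-a_i),\qquad z_i=\alpha_1+\sum_{k=2}^d(\alpha_k-\alpha_{k-1})\,h_K(\rho_i-k+\tfrac12).
\]
The function $\Psi(z)$ is exactly antisymmetric in $a$. As $K\to\infty$, uniformly on $V_\delta$, the number $\rho_i$ tends to the rank $\pi(i)$ of $a_i$, and $z_i$ tends to $\alpha_{\pi(i)}$. So $\Psi(z)\to\operatorname{sgn}\pi$, which equals $\omega$ when $W=S_d$. When $W=B_d$, use instead
\[
\Pi_{\delta'}\big(\Psi(z),\ \Pi_{\delta'}(\tanh Kx_1,\dots,\tanh Kx_d)\big)
\]
with $\delta'$ small. This approximates $\operatorname{sgn}\pi\cdot\prod_i\operatorname{sgn}x_i=\omega$ and costs $2^d+O(d)$ further neurons.

In both cases, composing the network with $w\in W$ multiplies it exactly by $\det w$, so it is $G$-invariant. One more neuron $\tanh(K'\,\cdot)$ with $K'$ large gives $\tilde\omega$. Finally, replace $y$ and the two products in (\ref{two}) by networks. \hfill$\square$

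\subsection{Approximation of derivatives}
A PDE loss also involves derivatives of the network. The lower bounds above remain valid in every $C^m$ norm, since such a norm dominates the uniform one. Moreover, the bounds $n/2$ for nontrivial cyclic groups and $(1-o(1))2^{d-1}$ count only neurons whose pre-activation is not invariant. The number of such neurons keeps the same order when derivatives are approximated. We use polynomial invariants as in \cite{yar}, but compute them inside the network.

\begin{prop}\label{der}
Let $G$ be the planar rotation group of order $n\ge3$, or one of $A_d$ and $B_d^+$. Every invariant function with continuous derivatives up to order $m$ is a limit of invariant networks, uniformly on a given compact set together with these derivatives. The networks can be chosen so that at most $Cn$ neurons in the first case, and at most $C2^d$ in the other two, have a pre-activation that is not invariant.
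\end{prop}

\emph{Proof.} Invariant polynomials are dense in this sense, by averaging polynomial approximations. Networks with one hidden layer approximate any polynomial with its derivatives up to order $m$ on compact sets \cite{pin}. It therefore suffices to approximate generators of the ring of invariants, with derivatives, by invariant networks of the stated size. All neurons placed after them are invariant.

In the plane, with $z=x_1+\sqrt{-1}\,x_2$, the generators are $|z|^2$, $\operatorname{Re}z^n$ and $\operatorname{Im}z^n$. Let $\zeta=e^{\pi\sqrt{-1}/n}$. The first generator equals $\frac2n\sum_{k=0}^{n-1}(\operatorname{Re}\zeta^{2k}z)^2$, which uses $n$ products. For $|c|=1$, the invariant network
\[
\delta^{-n}\sum_{k=0}^{2n-1}(-1)^k\tanh\big(\beta+\delta\operatorname{Re}(c\zeta^kz)\big)
\]
tends to a nonzero multiple of $\operatorname{Re}\big((cz)^n\big)$, because the Taylor terms of degree below $n$ cancel.

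For $A_d$ the generators are the first $d$ power sums and $D_d(x)$. For $B_d^+$ they are the first $d$ power sums of the $x_i^2$ and $x_1\cdots x_d\,D_d(x_1^2,\dots,x_d^2)$. By (\ref{prod}) and its symmetries, it remains to approximate $D_d$ by antisymmetric networks with $O(2^d)$ neurons. The divided difference of a function $\theta$ satisfies
\[
\sum_{i=1}^k(-1)^{k-i}D_{k-1}(x^{(i)})\,\theta(x_i)=D_k(x)\,\theta[x_1,\dots,x_k].
\]
Take $\theta(s)=\tanh(\beta+\delta(x_1+\dots+x_k-s))$. By the integral formula for divided differences, $\delta^{1-k}\theta[x_1,\dots,x_k]$ tends to a nonzero constant, with all derivatives in $x$. The factor $\theta(x_i)$ is a single neuron, symmetric in the entries of $x^{(i)}$. Fix a small $\delta$. Then replace $D_{k-1}$ by a sufficiently accurate antisymmetric network, and the product by (\ref{prod}). This gives an antisymmetric approximation of a nonzero multiple of $D_k$. The recursion uses five neurons for each subset of the variables. \hfill$\square$

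\subsection{Groups without matrix representation}
\begin{theorem}\label{non}
Let the action be algebraic.

1). If $V$ has interior points, then the invariant networks over $F_{\{e\}}$ are dense in the invariant continuous functions on $V$ if and only if every $g\in G$ is affine.

2). Suppose that $1$ and the $np$ coordinates of the $gx$, $g\in G$, are linearly independent. Then for every $S\ne G$, all invariant networks over $F_S$ are constant. This applies to the symmetry $(x,t)\mapsto(1/x,1/t)$ of $(0,\infty)^2$, and to a suitable rational action of every finite group.
\end{theorem}

\emph{Proof.} 1). For affine actions, density follows by averaging. Otherwise $F^0_{\{e\}}$ is a proper subspace of the affine functions that contains the constants, so its elements are constant along some direction. By Theorem \ref{str}, all invariant networks are constant on a segment in $V$. If $x_0$ lies on this segment, the invariant function $\min_g|gx-x_0|$ is not constant there, so it cannot be approximated.

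2). Composition with $g$ maps $F_S$ onto $F_{Sg}$, and $\bigcap_gSg$ is empty. By linear independence, $F_S^0$ consists of the constants, and Theorem \ref{str} applies. The functions $1,x,t,1/x,1/t$ are linearly independent.

For a general group, let $G$ act on $y\in(0,\infty)^G$ by $(gy)_h=y_{g^{-1}h}$. Pass to the coordinates $x_h=1/(y_h+c_h)$, where the $c_h$ are distinct positive numbers. The action is rational in $x$. The coordinates of the $gx$ are the functions $1/(y_k+c_h)$ with $k,h\in G$. Their poles are distinct, so together with $1$ they are linearly independent. \hfill$\square$

\section{Conclusion}
In uniform approximation by deep tanh networks with skip connections, the factor $|G|$ in the size of the sDNN can be replaced by a factor at most $p+1$ and an additive term independent of the accuracy. For the nondegenerate targets of Theorems \ref{low} and \ref{cube}, that term has order $|G|$ for orthogonal groups of the plane and of space, equals $(1+o(1))2^{d-1}$ for even permutations, and has order $2^d$ for rotations of the cube. A subgroup of index two can thus be exponentially more expensive than the whole group. The extension of the input by all group elements cannot be shortened in general.

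Several questions remain. We do not know the optimal additive term for a general group, or the exact constant for the cube. For derivatives, Proposition \ref{der} bounds the number of neurons that are not invariant, but it does not compare the total size with that of an unconstrained network. Finally, Theorem \ref{alt} holds for every activation when the layers are permuted by the group, but our lower bounds for unrestricted networks rely on $\tanh$.

\end{document}
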